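# One Pixel per Component: A Short Proof of Identifiability under Disjoint Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept discovery searches a trained embedding space for directions that match the components behind the data. Leemann et al. showed that these directions are identifiable, under any distribution of the components, if the components act on disjoint pixels. Their proof first determines the Jacobian of an ideal encoder and then excludes all other mixtures by contradiction. We give a direct proof that needs neither step. To first order, the encoder cannot tell a change in one component from a suitably scaled change in one pixel. Each column of the overall mixing matrix is therefore a multiple of a column of the Jacobian, and the theorem follows. The argument is self-contained, gives the full conclusion, and also covers the later formulation for faithful encoders.

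## 1 Introduction

Image encoders tend to store interpretable components, such as color or shape, along unknown directions of their embedding spaces. An explanation built on these directions is only reliable if they can be recovered uniquely. Independent component analysis guarantees this through assumptions on the distribution of the components [4], which fail when the components are correlated.

Leemann et al. [6, Theorem 3.2] obtained a guarantee from the structure of the generating process instead. Suppose that the components influence disjoint sets of pixels, and that some linear transformation of the encoder is disentangled and has minimal gradients. Then every invertible transformation that makes the encoder's gradients disjoint has these two properties as well. They derive this from a *transfer lemma*, which expresses the ideal encoder's Jacobian through that of the generator.

In this work, we show that no such formula is needed. Our contributions are as follows. (1) We prove the theorem by testing the encoder on one explicit vector per component. (2) We obtain its later version [7, Theorem 3.3] from the same argument with one step omitted. (3) We check that the argument also applies when gradient norms are minimized on average over the data.

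## 2 Related work

**Identifiable concept discovery.** The setting, the definitions and both theorems in Sec. 3 are due to Leemann et al. [6, 7]. Our contribution is the proof. The conference version [7] replaces minimality by an invariance condition and requires disjoint gradients at only one image. It also gives a closed-form solution, so we claim no novelty for the fact that the concept directions can be read off a Jacobian.

**Disjoint supports in generative models.** Brady et al. [3] identify blocks of latent variables that act on disjoint pixels. Matthes et al. [8] generalize this result, arguing that mixing would split an irreducible block. These theorems allow non-linear mixing, but they assume disjointness for a learned decoder. Here it is assumed for an encoder, and connecting the two sides is the job of the transfer lemma.

**Anchor features.** Identifying a factor through an observed coordinate that depends on that factor alone is a familiar idea in non-negative matrix factorization [5], topic modeling [1] and sparse generative models [9]. Our pixel is such an anchor. We combine it with the standard fact that a shortest vector in an affine space is orthogonal to the directions of that space.

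## 3 Identifiability without a transfer lemma

We first recall the setting of [6] (Sec. 3.1). We then state the theorem and explain why a single pixel per component proves it (Sec. 3.2).

### 3.1 Problem formalization

A generator $g:\mathcal Z\to\mathcal X\subset\mathbb R^L$ maps component scores $z\in\mathcal Z\subset\mathbb R^K$ to images and is differentiable at every $z$. Accordingly, we take $\mathcal Z$ to be non-empty and open. Appendix A.1 also covers domains with boundary. An *encoder* is a map $\mathcal X\to\mathbb R^K$ that is differentiable at every image $g(z)$. We are given an encoder $f$ with $f(g(z))=Dz$ for an unknown $D\in\mathbb R^{K\times K}$, and write this as $f\circ g=D$.

Throughout, $P$ denotes a permutation matrix and $S$ an invertible diagonal matrix. Products and inverses of matrices of the form $PS$ have this form again. Vectors are *disjoint* if no two of them are non-zero in the same coordinate. In particular, a matrix has disjoint rows exactly if each of its columns has at most one non-zero entry.

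**Definition 3.1 (Disjoint mechanisms (DMA)).** The generator $g$ adheres to DMA if the columns of $J_g(z)$ are disjoint for all $z\in\mathcal Z$.

**Definition 3.2 (Minimal disentangled encoder (MDE)).** An encoder $f^*$ is an MDE of $g$ if

1. $f^*\circ g=PS$ for some $P$ and $S$, and
2. $\|J_{f^*}(g(z))\|_F\le\|J_h(g(z))\|_F$ for all $z\in\mathcal Z$ and all encoders $h$ with $h\circ g=f^*\circ g$.

Condition 2 is the minimal total variation condition as it is spelled out in [6, Appendix B.1]. We treat an integrated form in Appendix A.3.

The squared Frobenius norm is a sum over the output coordinates, and each coordinate can be replaced separately. Condition 2 is therefore equivalent to the following.

> **(M)** At every image $g(z)$, each coordinate $f_i^*$ has a shortest gradient among all scalar functions that agree with it on $g(\mathcal Z)$ and are differentiable there.

### 3.2 One pixel per component ensures identifiability

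**Theorem 3.1 (Identifiability under DMA; [6, Theorem 3.2]).** *Let $g$ adhere to DMA and let $f$ be an encoder with $f\circ g=D$. Suppose that $f^*=Mf$ is an MDE for some invertible $M\in\mathbb R^{K\times K}$. If $H\in\mathbb R^{K\times K}$ is invertible and $J_{Hf}(g(z))$ has disjoint rows for all $z\in\mathcal Z$, then $Hf$ is an MDE.*

**Proof idea.** Changing component $k$ moves the image along the $k$-th column $w_k$ of $J_g$. We concentrate this movement on one of its pixels, keeping its inner product with $w_k$. The difference between the two movements is orthogonal to all columns of $J_g$, so a minimal encoder ignores it. Hence component $k$ and this pixel affect the same outputs of $Hf$. By disjointness, a pixel affects at most one output. The complete proof is in Appendix A.1.

For example, if $J_g$ has the columns $(1,2,0)^\top$ and $(0,0,1)^\top$, then the encoder responds to the movement $(1,2,0)^\top$ exactly as it does to $(5,0,0)^\top$.

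The conference version assumes outright that such differences are ignored.

**Definition 3.3 (Faithful encoder [7]).** An encoder $f$ is faithful if $f\circ g=D$ with $D$ invertible and, for all $z\in\mathcal Z$, we have $J_f(g(z))v=0$ whenever $v$ is orthogonal to the columns of $J_g(z)$.

**Theorem 3.2 (Identifiability for faithful encoders; [7, Theorem 3.3]).** *Let $g$ adhere to DMA and let $f$ be faithful. If $H$ is invertible and $J_{Hf}(g(z))$ has disjoint rows for some $z\in\mathcal Z$, then $Hf\circ g=PS$ for some $P$ and $S$.*

**Proof idea.** We use the same pixel, and faithfulness replaces the appeal to minimality. See Appendix A.2.

## 4 Discussion and conclusion

**Comparison with the earlier proof.** The proof in [6, Appendices B.1 and B.3] has five stages:

1. It matches each row of $J_{f^*}$ to a column of $J_g$ and decomposes the row orthogonally.
2. It solves the minimization problem to obtain $J_{f^*}=PSJ_g^\top$.
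3. It deduces that $J_{f^*}$ has disjoint rows.
4. It factors $HM^{-1}$ into a scaling and a row-normalized matrix.
5. It shows by contradiction that the latter cannot mix rows.

We replace these stages by one test vector and the resulting equation (2). We never compute $J_{f^*}$ or show that its rows are disjoint.

The earlier proof also minimizes over matrices, leaving implicit that the competing matrices are Jacobians of admissible encoders. The function $\varphi$ in our proof supplies this justification. If minimality is understood directly at the level of matrices, $\varphi$ can be dropped: adding $tv^\top$ to a row of $J_{f^*}$ does not change $J_{f^*}J_g$.

**Limitations.** Like the original theorem, the result requires exact disjointness and linear entanglement. The step-by-step comparison above refers to [6]. For [7], we use the statement in its main text and have not compared against its supplement line by line.

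**Conclusion.** Under disjoint mechanisms, a minimal encoder responds to each component as it does to a single pixel. Any transformation that separates the pixels therefore separates the components.

## A Proofs

### A.1 Theorem 3.1 (identifiability)

Fix an image $x_0=g(z_0)$. Let $A=J_f(x_0)$ and let $w_1,\dots,w_K$ be the columns of $J_g(z_0)$. The matrix $D=M^{-1}PS$ is invertible, and by the chain rule its $k$-th column is $Aw_k$. In particular, $w_k\neq0$.

**Choose a pixel.** Fix $k$ and a pixel $\ell$ with $(w_k)_\ell\ne0$. With $\delta_\ell$ the $\ell$-th unit vector, put

$$v=w_k-c\,\delta_\ell,\qquad c=\|w_k\|^2/(w_k)_\ell. \tag{1}$$

Then $v$ is orthogonal to $w_k$ by the choice of $c$, and to every other $w_j$ by disjointness.

**The encoder ignores $v$.** The function $\varphi(x)=v^\top\big(x-g(D^{-1}f(x))\big)$ vanishes on $g(\mathcal Z)$. Its gradient at $x_0$ is $v$, because $v^\top J_g(z_0)=0$. Comparing $f_i^*$ with $f_i^*+t\varphi$ in (M) shows that $\|\nabla f_i^*(x_0)+tv\|$ is smallest at $t=0$. Thus $\nabla f_i^*(x_0)\perp v$ for all $i$. This says $MAv=0$, so $Av=0$.

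**Read off the column.** The $k$-th column of $HD$ is now

$$HAw_k=c\,HA\,\delta_\ell. \tag{2}$$

It has at most one non-zero entry, since $HA$ has disjoint rows. As this holds for every $k$ and $HD$ is invertible, $Hf\circ g=HD$ has the form $P'S'$.

Finally, $Hf=(HD)(MD)^{-1}f^*$ only permutes and rescales the coordinates of $f^*$, which preserves (M). Hence $Hf$ is an MDE. $\square$

*Remark on domains.* The formula for $\varphi$ is defined near every image $g(z)$, since $f$ is continuous there and $\mathcal Z$ is open. Where it is undefined, set $\varphi=0$. One may also allow $\mathcal Z$ to be any set with non-empty interior, or require all encoders to be differentiable throughout $\mathcal X$. In either case, choose $z_0$ in the interior and multiply $\varphi$ by $\chi(D^{-1}f(x))$, where $\chi$ is smooth, has compact support in the interior of $\mathcal Z$, and satisfies $\chi(z_0)=1$. The product still vanishes on $g(\mathcal Z)$ and has gradient $v$ at $x_0$.

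### A.2 Theorem 3.2 (faithful encoders)

Let $z_0$ be a point where the rows are disjoint, and keep the notation of Appendix A.1. By faithfulness, $D$ is invertible and the vector (1) satisfies $Av=0$. So (2) holds, and the invertible matrix $HD$ has at most one non-zero entry per column. It therefore has the form $PS$. $\square$

### A.3 Integrated total variation

This extension is not needed for either theorem. For a Borel probability measure $\mu$ on $\mathcal Z$ and a scalar function $h$, put

$$T(h)=\int\|\nabla h(g(z))\|\,d\mu(z).$$

Following the vector-valued total variation of [2], replace condition 2 of Definition 3.2 by the requirement that $\sum_iT(f_i^*)^2$ be finite and minimal among differentiable encoders with the same values on $g(\mathcal Z)$. We show that Theorem 3.1 remains true if $f$ is differentiable and $J_g$ is bounded on some open ball $U\subset\mathcal Z$ with $\mu(U)>0$. Such a ball exists whenever $g$ is continuously differentiable.

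This form of minimality is again a condition on each coordinate separately, and it is preserved by rescaling. It therefore suffices to find one $z_0$ at which $J_{f^*}(g(z_0))v=0$ for every $v$ orthogonal to the columns of $J_g(z_0)$. The rest of Appendix A.1 then applies unchanged.

Let $r(x)=x-g(D^{-1}f(x))$. Its Jacobian along the data,

$$J_r(g(z))=I-J_g(z)(PS)^{-1}J_{f^*}(g(z)), \tag{3}$$

is $\mu$-integrable on $U$. For a smooth $\chi$ with compact support in $U$, define $\psi(x)=\chi(D^{-1}f(x))\,r_\ell(x)$, extended by zero. This function vanishes on $g(\mathcal Z)$ and has gradient $\chi(z)\nabla r_\ell(g(z))$ at $g(z)$. Moreover, $\nabla f_i^*(g(z))\ne0$ because $J_{f^*}J_g=PS$. Minimality and dominated convergence give

$$0=\frac{d}{dt}\Big|_{t=0}T(f_i^*+t\psi)=\int_U\chi(z)\,\frac{\langle\nabla f_i^*(g(z)),\nabla r_\ell(g(z))\rangle}{\|\nabla f_i^*(g(z))\|}\,d\mu(z).$$

Since $\chi$, $i$ and $\ell$ are arbitrary, $J_{f^*}J_r^\top=0$ at $g(z)$ for $\mu$-almost every $z\in U$. Choose such a point $z_0$. If $v$ is orthogonal to the columns of $J_g(z_0)$, then (3) gives $J_r^\top v=v$ at $g(z_0)$, and hence $J_{f^*}(g(z_0))v=0$. $\square$
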